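\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Imag}{\operatorname{Im}}
\newcommand{\Real}{\operatorname{Re}}

\begin{document}
\title{Learning Large Balanced Clusters in\\ High-Dimensional Convolution-$t$ Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many observations are needed to learn the cluster structure of an $n$-dimensional convolution-$t$ distribution with an unrestricted scale-rotation matrix. Suppose the $t$-clusters have sizes of a common order $d\geq n^{\varepsilon}$ and degrees of freedom in a compact subset of $(6,\infty)$. From $n^{\varepsilon}(n+n^{2}/d^{2})$ observations, a polynomial-time procedure recovers the number of clusters and their sizes exactly, and estimates the factor spaces at the minimax rate up to logarithms. A nearly linear sample therefore suffices once $d\geq\sqrt{n}$. We give a lower bound for each term. Every consistent estimator of the factor spaces needs order $n$ observations. For $d\leq\sqrt n$ and more than eight degrees of freedom, low-degree polynomials fail with $n^{2-\varepsilon}/d^{2}$ observations.
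\end{abstract}

\noindent\textit{Keywords:} Convolution-$t$ distributions, cluster structure, independent subspace analysis, low-degree polynomials.

\noindent\textit{JEL Classification:} C13, C38, C46, C55.

\section{Introduction}

A covariance matrix determines latent factors only up to a rotation, whereas nonlinear dependence can reveal the rotation. The convolution-$t$ distributions of Hansen and Tong (2024) are built on this principle. An observed vector is an invertible linear transformation of independent multivariate $t$-vectors, called clusters, and the elements of a cluster share one volatility variable. Hansen and Tong show that the cluster sizes, the degrees of freedom, and the factor space of each cluster are identified.

Their likelihood theory keeps the dimension $n$ fixed and takes the cluster sizes as known. They set aside inference about these sizes as a non-standard problem, and their application obtains the sizes from a sector classification. To discover clusters in a large cross section, one needs to know whether this can be done with a realistic sample size, $T$. The case of singleton clusters is discouraging. It is independent component analysis (ICA), where Auddy and Yuan (2023) show that order $n$ observations suffice in principle, while low-degree polynomial algorithms need about $n^{2}$.

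This paper shows that shared volatility lowers the quadratic barrier and eventually removes it. There are three contributions. First, consider $t$-clusters with sizes of a common order $d\geq n^{\varepsilon}$ and degrees of freedom in a compact subset of $(6,\infty)$. We construct a polynomial-time procedure that recovers the whole cluster structure from $n^{\varepsilon}(n+n^{2}/d^{2})$ observations. It needs neither the number of clusters nor $d$, and it places no restriction on the scale-rotation matrix beyond invertibility. If $K$ such clusters fill the space, the requirement is of order $n^{\varepsilon}(n+K^{2})$. Second, we show that its error for the factor spaces, $\sqrt{n/T}$ up to logarithms, is minimax optimal. Third, for $d\leq\sqrt n$ and more than eight degrees of freedom, we prove that low-degree polynomials fail when $T\leq n^{2-\varepsilon}/d^{2}$. Together, these results place a transition at cluster size $\sqrt n$.

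The model is an instance of independent subspace analysis, see Cardoso (1998), Theis (2006), and Szab\'o et al.\ (2012). Spherical clusters were used by Hyv\"arinen and Hoyer (2000). Vempala and Xiao (2011) give polynomial guarantees for factoring a distribution over subspaces, and Anderson et al.\ (2015) do so for heavy-tailed ICA. We know of no earlier guarantee that is nearly linear in $n$ for large clusters, or that identifies how the requirement falls with their size. Recent work on convolution-$t$ distributions develops dynamic and skewed versions (Chen et al., 2026a,b).

Several of our ingredients have precedents. Covariance matrices reweighted by a linear phase appear in Yeredor (2000) and Goyal et al.\ (2014); our phase is quadratic. Repeated squaring from a random start is the tensor power method, see Anandkumar et al.\ (2014). That one side of an unbalanced low-rank matrix can be estimated before the other is known from Cai and Zhang (2018). Our computational lower bound combines the cumulant bound of Schramm and Wein (2022) with the tree formula of Brydges and Kennedy (1987).

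Section 2 sets up the model, Section 3 presents the procedure and its guarantee, and Section 4 gives the lower bounds. Section 5 summarizes. Proofs are collected in the Appendix.

\section{Convolution-$t$ Distributions with Unknown Clusters}

We use the standardized parametrization. Let $Y_{1},\ldots,Y_{T}$ be independent copies of
\[
Y=\mu+\Xi X=\mu+\sum_{k=0}^{K}\Xi_{k}X_{k}\in\mathbb{R}^{n},\qquad X_{k}=\sqrt{\tau_{k}}\,Z_{k},\qquad Z_{k}\sim N(0,I_{n_{k}}),
\]
where $n=\sum_{k=0}^K n_k$, $\tau_{0}=1$, $\tau_{k}\sim(\nu_{k}-2)/\chi_{\nu_{k}}^{2}$ for $k\geq1$, and all $\tau_{k}$ and $Z_{k}$ are independent. Thus $K$ counts the $t$-clusters, and cluster $0$ is Gaussian and may be empty. Put $\Sigma=\Xi\Xi'$ and $\Omega_{k}=\Xi_{k}\Xi_{k}'$. We seek the triplets $(n_{k},\nu_{k},\Omega_{k})$, up to their order.

\begin{assumption}\label{ass}
The matrix $\Xi$ is invertible, $K\geq1$, and for some $d\geq n^{\varepsilon}$,
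\[
d\leq n_{k}\leq\beta d,\qquad\nu_{-}\leq\nu_{k}\leq\nu_{+},\qquad k=1,\ldots,K.
\]
The constants $\varepsilon\in(0,\tfrac14]$, $\beta\geq1$, and $6<\nu_{-}\leq\nu_{+}<\infty$ do not depend on $n$.
\end{assumption}

The size $n_{0}$ is unrestricted. We write $\|\cdot\|$ and $\|\cdot\|_{F}$ for the spectral and Frobenius norms, and $|\cdot|$ for the Euclidean norm. The matrix $\Sigma^{-1/2}\Omega_{k}\Sigma^{-1/2}$ is an orthogonal projection of rank $n_{k}$, so a natural affine invariant loss is
\[
\mathcal{L}(\hat{\Omega}_{k},\Omega_{k})=\|\Sigma^{-1/2}(\hat{\Omega}_{k}-\Omega_{k})\Sigma^{-1/2}\|.
\]

\subsection{Why Large Clusters Help}

Let $P_{k}$ project on the coordinates of $X_{k}$. Every symmetric matrix has a unique decomposition
\begin{equation}\label{dec}
A=\sum_{k=1}^{K}\frac{a_{k}}{n_{k}}P_{k}+N,\qquad a_{k}=\tr(P_{k}A),\qquad\tr(P_{k}N)=0\quad(k\geq1).
\end{equation}
The centered quadratic form $X'AX-\tr A$ is the sum of a signal, $\sum_{k}a_{k}(\tau_{k}-1)$, and a noise with standard deviation of order $\|A\|_{F}$.

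Suppose we replace $A$ by $1/d$ times the sample covariance of $XX'$ with $X'AX$. Each $a_{k}$ is then multiplied by a constant. The sampling error has Frobenius norm about $n/(d\sqrt{T})$ times the standard deviation of $X'AX$. When $T\gg n^{2}/d^{2}$, this \emph{linear update} therefore shrinks the noise, although the matrix itself may be a poor estimate of anything. A \emph{quadratic update} uses the skewness of $\tau_{k}$ to square the coefficients $a_{k}$, which favors the largest one. Alternating the two isolates a single volatility variable, and its cluster can then be read from an eigendecomposition.

\section{Estimation of the Cluster Structure}

\subsection{The Procedure}

We remove $\mu$ by forming $y_{t}=(Y_{2t}-Y_{2t-1})/\sqrt{2}$ and divide these vectors into batches of equal size $m$. Every operation below that uses data takes the next unused batch, and parallel runs share their batches. This requires order $\log n$ batches, so $m\asymp T/\log n$. Set
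\[
\lambda=n^{-\varepsilon/10},\qquad\eta=\sqrt{n/m}\,(\log n)^{2},\qquad\gamma=(\eta+n^{-1/2})/\lambda,\qquad J=\lceil10/\varepsilon\rceil+1.
\]

\paragraph{Step 1: Whitening.}
From one batch compute $\hat{\Sigma}_{0}=m^{-1}\sum y_{t}y_{t}'$. For all later observations define $\chi_{t}=1\{y_{t}'\hat{\Sigma}_{0}^{-1}y_{t}\leq\sqrt{mn}\}$. From a second batch compute $\hat{\Sigma}=m^{-1}\sum\chi_{t}y_{t}y_{t}'$, and put $w_{t}=\hat{\Sigma}^{-1/2}y_{t}$.

\medskip
For a symmetric matrix $B$, let $S_{t}=w_{t}'Bw_{t}$ and define the batch statistic
\[
\hat{H}(B)=\frac{\sum_{t}\chi_{t}e^{iS_{t}}w_{t}w_{t}'}{\sum_{t}e^{iS_{t}}}-\frac{1}{m}\sum_{t}\chi_{t}w_{t}w_{t}'.
\]
Let $\hat{s}(B)$ be the median of the means of $|S_{2t}-S_{2t-1}|$ over $\lfloor\sqrt{m}\rfloor$ equal groups within a batch. To \emph{rescale} $B$ is to multiply it by $\lambda/(\hat{s}(B)+\sqrt{n}\|B\|)$. A \emph{linear update} rescales $B$ and then replaces it by $\Imag\hat{H}(B)$. A \emph{quadratic update} rescales $B$ and then replaces it by $-\Real\hat{H}(B)$.

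\paragraph{Step 2: Search.}
Make $n^{C_{0}}$ runs, where $C_{0}$ is a constant. Each run draws its own independent $N(0,1)$ multipliers $g_{t}$ and starts from
\[
B=m^{-1/2}\sum_{t\leq m/2}g_{t}\,\chi_{2t}\chi_{2t-1}(w_{2t}w_{2t}'-w_{2t-1}w_{2t-1}').
\]
It performs $\lceil\log n\rceil$ rounds, each made of $J$ linear updates followed by one quadratic update. It ends with $J+1$ linear updates. A run that reaches $B=0$ is discarded.

\paragraph{Step 3: Selection.}
Take each final $B$ and each $z\geq0$ such that $[z,z+\gamma]$ contains no eigenvalue of $B$. The spectral projection for the eigenvalues above $z$ is a candidate, provided it is nonzero. Go through the candidates in order of increasing rank, and keep $\Pi$ if $\|\Pi\Pi_{j}\|<1/2$ for every $\Pi_{j}$ already kept. This gives $\Pi_{1},\ldots,\Pi_{\hat{K}}$, with ranks $\hat{n}_{1},\ldots,\hat{n}_{\hat{K}}$.

\paragraph{Step 4: Refinement.}
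Replace $\Pi_{k}$ by the projection on the $\hat{n}_{k}$ leading eigenvectors of $\Imag\hat{H}(\Pi_{k}/(\hat{n}_{k}\log n))$, and do this $\lceil\log n\rceil$ times. Report
\[
\hat{\Omega}_{k}=\hat{\Sigma}^{1/2}\Pi_{k}\hat{\Sigma}^{1/2},\qquad\hat{\nu}_{k}=4+\Big[m^{-1}\sum\nolimits_{t}(w_{t}'\Pi_{k}w_{t}/\hat{n}_{k}-1)^{2}\Big]^{-1}.
\]

\subsection{Asymptotic Properties}

\begin{thm}[Recovery]\label{main}
Suppose that Assumption \ref{ass} holds and that
\[
n^{\varepsilon}\left(n+n^{2}/d^{2}\right)\leq T\leq n^{1/\varepsilon}.
\]
There are constants $C_{0}$ and $C$, depending only on $(\varepsilon,\beta,\nu_{-},\nu_{+})$, such that the following holds with probability tending to one as $n\to\infty$, uniformly over these distributions. We have $\hat{K}=K$ and, after relabeling, for all $k=1,\ldots,K$,
\[
\hat{n}_{k}=n_{k},\qquad\mathcal{L}(\hat{\Omega}_{k},\Omega_{k})\leq\sqrt{n/T}\,(\log n)^{4},\qquad|\hat{\nu}_{k}-\nu_{k}|\leq Cn^{-\varepsilon/10}.
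\]
The procedure uses polynomially many arithmetic operations, evaluations of elementary functions, and eigendecompositions of $n\times n$ matrices.
\end{thm}

The exponent $C_{0}$ supplied by the proof is large, and we make no claim about practical running time. Except for the formula for $\hat{\nu}_{k}$, the proof uses little about the Student law. It needs independent volatility variables with mean one, a bounded moment of some order above three, and positive second and third central moments that are bounded away from zero.

\section{Lower Bounds}

Both lower bounds already hold in the \emph{two-cluster model}: $\mu=0$, $\Xi$ is orthogonal, and there is one $t$-cluster of known size $d$ with known degrees of freedom $\nu$. The remaining $n-d$ coordinates are Gaussian. The only unknown is the projection $P=\Omega_{1}$, and
\[
Y\mid\tau\sim N\big(0,\,I+(\tau-1)P\big).
\]
This model satisfies Assumption \ref{ass} when $d\geq n^{\varepsilon}$ and $\nu\in[\nu_{-},\nu_{+}]$.

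\subsection{Unrestricted Estimators}

\begin{thm}\label{info}
Consider the two-cluster model with fixed $\nu>6$ and $d\leq n/2$.

(i) There is a $c>0$ such that, for all large $n$ and all $T$, every estimator satisfies
\[
\sup_{P}\Pr\left(\|\hat{P}-P\|\geq c\min\{1,\sqrt{n/T}\}\right)\geq\tfrac12 .
\]

(ii) If $T/n\to\infty$, then some estimator satisfies $\|\hat{P}-P\|\to0$ in probability, uniformly in $P$.
\end{thm}

Part (i) shows that the rate for $\hat\Omega_k$ in Theorem \ref{main} is optimal up to logarithms. The estimator in part (ii) searches over all projections.

\subsection{Low-Degree Polynomials}

Failure of low-degree polynomials is a standard form of evidence for computational hardness, since polynomials of logarithmic degree can approximate spectral methods, see Schramm and Wein (2022). It does not prove that every polynomial-time algorithm fails.

\begin{thm}\label{low}
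Fix $\nu>8$ and $\varepsilon\in(0,\tfrac14]$. In the two-cluster model, let $P$ be uniformly distributed over projections of rank $d$, and suppose that
\[
1\leq d\leq\sqrt{n},\qquad T\leq n^{2-\varepsilon}/d^{2}.
\]
There is a $c>0$ such that, uniformly over matrices $F$ whose entries are polynomials of degree at most $n^{c}$ in $(Y_{1},\ldots,Y_{T})$,
\[
\E\|F-P\|_{F}^{2}\geq(1-o(1))\,d.
\]
This remains true if the coefficients of $F$ may depend on the dates and values of all $\tau_{t}$ with $|\tau_{t}-1|>n^{1/2-\varepsilon/5}/d$.
\end{thm}

The risk $d$ is that of the estimator $F=0$. The last sentence of the theorem shows that the failure is not caused by the sensitivity of polynomials to outliers. In contrast, the estimator of Theorem \ref{main} has $\|\hat{\Omega}_{1}-P\|_{F}^{2}=o_{p}(d)$ in its range of $T$. The three theorems immediately give the following.

\begin{cor}
Consider the two-cluster model with $\nu>8$, $d=\lceil n^{\delta}\rceil$, and $T=\lceil n^{\alpha}\rceil$, where $0<\delta<1$.

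(i) If $\alpha<1$, no estimator of $P$ is uniformly consistent.

(ii) If $1<\alpha<2-2\delta$, consistent estimators exist, but polynomials of degree $n^{c}$ are asymptotically no better than zero, for some $c>0$.

(iii) If $\alpha>\max\{1,2-2\delta\}$, then $P$ is consistently estimable in polynomial time.
\end{cor}

\section{Summary}

For large balanced clusters with degrees of freedom in a compact subset of $(6,\infty)$, the cluster structure of a convolution-$t$ distribution need not be specified in advance. It can be learned in polynomial time from about $n+n^{2}/d^{2}$ observations. For estimating the factor spaces, the first term is necessary for all estimators. The second is necessary for low-degree polynomials when the degrees of freedom exceed eight. The bounds agree up to factors $n^{\varepsilon}$. Clusters of very different sizes and degrees of freedom at most six are not covered, and we do not claim that the second term is sharp for degrees of freedom at most eight.

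\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdesselam, A. and Rivasseau, V. (1995). Trees, forests and jungles: a botanical garden for cluster expansions. \emph{Lecture Notes in Physics}, 446.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. \emph{Journal of Machine Learning Research}, 15.

Anderson, J., Goyal, N., Nandi, A., and Rademacher, L. (2015). Heavy-tailed independent component analysis. arXiv:1509.00727.

Auddy, A. and Yuan, M. (2023). Large dimensional independent component analysis: statistical optimality and computational tractability. arXiv:2303.18156.

Brillinger, D. (1969). The calculation of cumulants via conditioning. \emph{Annals of the Institute of Statistical Mathematics}, 21.

Brydges, D. and Kennedy, T. (1987). Mayer expansions and the Hamilton--Jacobi equation. \emph{Journal of Statistical Physics}, 48.

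Cai, T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 46.

Cardoso, J.-F. (1998). Multidimensional independent component analysis. \emph{Proceedings of ICASSP}.

Chen, X., Hansen, P. R., and Tong, C. (2026a). Split-session cluster GARCH for overnight and intraday returns: the role of tail heterogeneity. arXiv:2607.03669.

Chen, X., Hansen, P. R., and Tong, C. (2026b). Convolution skew-$t$ distributions. arXiv:2610.41171.

Goyal, N., Vempala, S., and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. \emph{Proceedings of STOC}.

Hansen, P. R. and Tong, C. (2024). Convolution-$t$ distributions. arXiv:2404.00864.

Hyv\"arinen, A. and Hoyer, P. (2000). Emergence of phase- and shift-invariant features by decomposition of natural images into independent feature subspaces. \emph{Neural Computation}, 12.

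Koltchinskii, V. and Mendelson, S. (2015). Bounding the smallest singular value of a random matrix without concentration. \emph{International Mathematics Research Notices}.

Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. \emph{Annals of Statistics}, 50.

Szab\'o, Z., P\'oczos, B., and L\H{o}rincz, A. (2012). Separation theorem for independent subspace analysis and its consequences. \emph{Pattern Recognition}, 45.

Theis, F. (2006). Towards a general independent subspace analysis. \emph{Proceedings of NIPS}.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 12.

Vempala, S. and Xiao, Y. (2011). Structure from local optima: learning subspace juntas via higher order PCA. arXiv:1108.3329.

Yeredor, A. (2000). Blind source separation via the second characteristic function. \emph{Signal Processing}, 80.
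\par}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix of Proofs}

Throughout, $n$ is large. The positive constants $c,C$, and those implied by $\lesssim$, $\asymp$, and $O(\cdot)$, depend only on the fixed constants of the theorem being proved. For a random variable, $\|\cdot\|_{p}$ is the $L^{p}$ norm. For a matrix, $\|\cdot\|_{*}$ is the nuclear norm.

\subsection{Recovery}

Put $R=n/d$, so that $K\leq R$ and $\sqrt{n}/d\leq\sqrt{R}$. The assumptions on $T$ and $d$ give
\begin{equation}\label{small}
\eta\leq\lambda^{3},\qquad\frac{\sqrt{n}\,\eta}{d}=\frac{R(\log n)^{2}}{\sqrt{m}}\leq\lambda^{3},\qquad\frac{1}{d}\leq\lambda^{3}.
\end{equation}

Let $x=\Xi^{-1}y$. It has the same form as $X$, with each $\tau_{k}$ replaced by the average of two independent copies. In this subsection $\tau_{k}$ denotes that average. Thus $x\mid\tau\sim N(0,\Sigma_{\tau})$ with $\Sigma_{\tau}=\sum_{k=0}^{K}\tau_{k}P_{k}$. For $k\geq1$ and some fixed $q\in(3,4]$,
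\[
\E\tau_{k}=1,\quad\var\tau_{k}=\frac{1}{\nu_{k}-4},\quad\E(\tau_{k}-1)^{3}=\frac{4}{(\nu_{k}-4)(\nu_{k}-6)},\quad\E\tau_{k}^{q}\leq C.
\]

Let $M=\Xi'\hat{\Sigma}^{-1}\Xi$. By the polar decomposition, $w$ is a rotation of $M^{1/2}x$. The trimming is affine invariant and Steps 2--4 are rotation equivariant. We may therefore take $\Xi=I$ and $w=M^{1/2}x$. We represent a state $B$ by $A=M^{1/2}BM^{1/2}$, with $(a,N)$ as in (\ref{dec}). Then $S=x'Ax$ and $\hat{H}(B)=M^{1/2}\tilde{H}(A)M^{1/2}$, where $\tilde{H}(A)$ is the same statistic computed from the $x_{t}$. Its population counterpart is
\[
H(A)=\frac{\E[e^{iS}xx']}{\E e^{iS}}-I.
\]
The map $A\mapsto N$ is linear, annihilates $P_1,\ldots,P_K$, and satisfies $\|N\|\leq2\|A\|$.

\begin{lem}\label{quad}
Let $\sigma(A)^{2}=\var(x'Ax)$. Then $\sigma(A)^{2}\asymp|a|^{2}+\|A\|_{F}^{2}$ and $\|x'Ax-\tr A\|_{3}\lesssim\sigma(A)$.
\end{lem}

\begin{proof}
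Let $v(\tau)=2\sum_{k,l\geq0}\tau_{k}\tau_{l}\|P_{k}AP_{l}\|_{F}^{2}$ be the variance given $\tau$. Then
\begin{equation}\label{varf}
\sigma(A)^{2}=\sum_{k\geq1}a_{k}^{2}\var\tau_{k}+\E v(\tau),
\end{equation}
and $1\leq\E\tau_{k}\tau_{l}\leq C$ gives the first claim. Rosenthal's inequality gives $\|\sum a_{k}(\tau_{k}-1)\|_{3}\lesssim|a|$. Given $\tau$, the remainder is a centered Gaussian quadratic form. Its $L^{3}$ norm is thus at most $C\|v(\tau)\|_{3/2}^{1/2}\lesssim\|A\|_{F}$, by Minkowski's inequality.
\end{proof}

\begin{lem}\label{pop}
There is a $c_{0}>0$ such that $\sigma(A)\leq c_{0}$ implies $|\E e^{iS}|\geq1/2$ and
\[
H(A)=\sum_{k=1}^{K}b_{k}P_{k}+E,\qquad\|E\|\lesssim\|N\|,\qquad\tr(P_{k}E)=0\quad(k\geq1).
\]
Moreover, $b_{k}=h_{k}(a_{k})+O(d\|N\|^{2})$ for functions $h_{k}$ that satisfy $h_k(0)=0$ and, on the relevant range of $s\neq0$,
\begin{equation}\label{hb}
c\leq\Imag h_{k}(s)/s\leq C,\qquad c\leq-\Real h_{k}(s)/s^{2}\leq C.
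\end{equation}
\end{lem}

\begin{proof}
We have $|\E e^{iS}|\geq1-\sigma(A)^{2}/2$. Gaussian integration by parts gives $(\Sigma_{\tau}^{-1}-2iA)\E[e^{iS}xx'\mid\tau]=\E[e^{iS}\mid\tau]I$. Let $D=(\Sigma_{\tau}^{-1}-2i(A-N))^{-1}=\sum_{k\geq0}D_{k}P_{k}$. Here $D_{0}=1$, the scalar $D_{k}$ depends only on $\tau_{k}$, and $|D_{k}|\leq\tau_{k}$. Hence
\begin{equation}\label{stein}
\E[e^{iS}xx']=\E[e^{iS}D]+2i\,\E[e^{iS}DNxx'].
\end{equation}
For a unit vector $u$ we have $\E|u'DNx|^{2}=\sum_{l}\E\,\tau_{l}|P_{l}NDu|^{2}$. The vector $Du-D_{l}P_{l}u$ is independent of $\tau_{l}$, and $\E\tau_{l}^{3}\leq C$, so
\[
\E\,\tau_{l}|P_{l}NDu|^{2}\lesssim\E|P_{l}NDu|^{2}+\|N\|^{2}|P_{l}u|^{2}.
\]
The sum over $l$ is $O(\|N\|^{2})$, because $\E|Du|^{2}\leq C$. By Cauchy--Schwarz, the last term of (\ref{stein}) has norm $O(\|N\|)$. Thus $H(A)$ is within $O(\|N\|)$ of the span of $P_{1},\ldots,P_{K}$. The decomposition follows with $b_{k}=\tr(P_{k}H)/n_{k}$.

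Write $x_{k}=P_{k}x$ and $\zeta=|x_{k}|^{2}/n_{k}-1$, so that $b_{k}=\E[\zeta e^{iS}]/\E e^{iS}$. Decompose
\[
S=S_{-k}+a_{k}\zeta+Q,\qquad Q=x_{k}'Nx_{k}+2x_{k}'N(x-x_{k}),
\]
where $S_{-k}$ depends only on $x-x_{k}$. The direction of $x_{k}$ is uniform and $\tr(P_{k}N)=0$. Therefore $\E[Q\mid\zeta,x-x_{k}]=0$ and $\E[Q^{2}\mid\zeta]\lesssim(1+\zeta^{2})\|P_{k}N\|_{F}^{2}$. Since $\|P_{k}N\|_{F}^{2}\lesssim d\|N\|^{2}$, a second-order expansion of $e^{iQ}$ gives
\[
\E[\zeta^{j}e^{iS}]=\E[e^{iS_{-k}}]\,\E[\zeta^{j}e^{ia_{k}\zeta}]+O(d\|N\|^{2}),\qquad j=0,1.
\]
This proves the formula for $b_{k}$ with $h_{k}(s)=\E[\zeta e^{is\zeta}]/\E e^{is\zeta}$. Finally, $\E\zeta=0$ and $\E|\zeta|^{q}\leq C$, so
\[
h_{k}(s)=is\,\E\zeta^{2}-\tfrac12s^{2}\,\E\zeta^{3}+O(|s|^{q-1}).
\]
Since $\|\zeta-(\tau_{k}-1)\|_{3}\lesssim d^{-1/2}$, both moments lie in $[c,C]$. As $|a_{k}|\lesssim c_{0}$, a small $c_{0}$ gives (\ref{hb}).
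\end{proof}

We use the following small-ball bound, see Koltchinskii and Mendelson (2015). Suppose a random vector $\xi$ of dimension $o(m)$ satisfies $\Pr(|u'\xi|\geq c)\geq c$ for all unit $u$. Then the sample second-moment matrix of $m$ copies has smallest eigenvalue bounded away from zero, with probability tending to one. The matrix Bernstein, Chernoff, and Gaussian series inequalities are those of Tropp (2012). We call a probability \emph{negligible} if it is at most $\exp(-c(\log n)^{2})$. Let $G_{k}=MP_{k}M$.

\begin{lem}\label{samp}
Fix $C_{0}$. With probability tending to one, $\|M-I\|\lesssim\eta$ and the following hold throughout the procedure. Every evaluation of $\hat{s}$ satisfies $\hat{s}(B)\asymp\sigma(A)$. Every evaluation of $\hat{H}$ with $\sigma(A)\leq c_{0}$ satisfies
\[
\|\tilde{H}(A)-H(A)\|\lesssim\eta,\qquad\max_{k\geq1}|\tr G_{k}(\tilde{H}(A)-H(A))|\lesssim d\lambda^{3}/R.
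\]
The implied constants do not depend on $C_{0}$.
\end{lem}

\begin{proof}
\emph{Trimming.} For unit $u$ we have $\E(u'x)^{2}=1$ and $\E(u'x)^{6}\leq C$. The Paley--Zygmund and small-ball bounds give $\hat{\Sigma}_{0}\succeq cI$. Chebyshev's inequality gives $\tr(P_{k}\hat{\Sigma}_{0})\leq2n_{k}$ for all $k\geq0$, except with probability $O(K/m)$. By Cauchy--Schwarz, $\tr(P_{k}\hat{\Sigma}_{0}^{-1})\geq n_{k}/2$. Condition on such a first batch.

For a new observation let $s=\tr\Sigma_{\tau}$, so that $\|\Sigma_{\tau}\|\leq\max\{1,s/d\}$. Apply the Hanson--Wright inequality given $\tau$. Except with probability $2e^{-cd}$, we have $x'\hat{\Sigma}_{0}^{-1}x>s/4$ if $s\geq4\sqrt{mn}$, and $|x|^{2}\leq5\sqrt{mn}$ otherwise. So, with probability tending to one, $\chi$ agrees on all observations with $\bar{\chi}=\chi1\{|x|^{2}\leq5\sqrt{mn}\}$. We work with $\bar{\chi}$.

Let $U=|x|^{2}/n-1$. Lemma \ref{quad} gives $\|U\|_{3}^{2}\lesssim1/R$. If $\bar{\chi}=0$ then $|x|^{2}\geq c\sqrt{mn}$, so $1-\bar{\chi}\lesssim(n/m)U^{2}$. By H\"older's inequality, any random variable $V$ satisfies
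\begin{equation}\label{bias}
\E|V|(1-\bar{\chi})\lesssim\|V\|_{3}\,\frac{n}{mR}.
\end{equation}

\emph{Matrix averages.} Let $f$ be a fixed real function with $|f|\leq1$. The matrix $f(x)\bar{\chi}xx'$ has norm at most $5\sqrt{mn}$, and $\|\E|x|^{2}xx'\|\lesssim n$. By the matrix Bernstein inequality and (\ref{bias}), its batch average is within $O(\eta)$ of $\E f(x)xx'$, except with negligible probability. Taking $f=1$ gives $\|M-I\|\lesssim\eta$. Condition on such a second batch.

\emph{Traces.} Put $V_{k}(x)=x'G_{k}x/d$, so that $\|V_{k}\|_{3}\lesssim1$. The probability that some $V_{k}$ exceeds $\sqrt{m}$ at some later observation is $O(K\log n/\sqrt{m})=o(1)$. This event does not involve $f$. Apply Bernstein's inequality to $f\bar{\chi}V_{k}1\{V_{k}\leq\sqrt{m}\}$. Except with negligible probability, its batch average differs from $\E fV_{k}$ by at most
\[
C\left(\frac{(\log n)^{2}}{\sqrt{m}}+\frac{1}{m}+\frac{n}{mR}\right)\lesssim\frac{\lambda^{3}}{R}.
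\]
The average of $f$ itself is within $(\log n)^{2}/\sqrt{m}$ of its mean, except with negligible probability. The choices $f=1,\cos S,\sin S$ give both bounds on $\tilde{H}-H$.

\emph{Scale.} Let $\tilde S$ be an independent copy of $S$. Lemma \ref{quad} and H\"older's inequality give $\E|S-\tilde{S}|\asymp\sigma(A)$. By Chebyshev's inequality, each group mean is within a factor two of this expectation with probability $1-o(1)$. The median therefore fails with probability at most $e^{-c\sqrt{m}}$.

Each state is independent of the batch on which it is evaluated. A union bound over the polynomially many evaluations completes the proof.
\end{proof}

We work on the event of Lemma \ref{samp} from now on. Define the symmetric $K\times K$ matrix $\Gamma$ by $\Gamma_{kl}=\tr(G_{k}P_{l})/d$. We have $\sum_{l}|\tr((G_{k}-P_{k})P_{l})|\leq\|G_{k}-P_{k}\|_{*}\lesssim\eta d$. Hence
\begin{equation}\label{gam}
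\Gamma=\operatorname{diag}(n_{k}/d)+O(\eta)\quad\text{as an operator on both $\ell^{\infty}$ and $\ell^{2}$}.
\end{equation}

\begin{lem}\label{step}
Let $A$ be a rescaled state, so that $\sigma(A)+\sqrt{n}\|A\|\asymp\lambda$. Let $A^{+}$ be the updated state divided by $d$, with components $(a^{+},N^{+})$. Then
\[
\|a^{+}-\Gamma\phi(a)\|_{\infty}\lesssim d\|N\|^{2}+\lambda^{3}/R,\qquad\sqrt{n}\|N^{+}\|\lesssim\lambda^{3},
\]
where $\phi_{l}(a)=\Imag h_{l}(a_{l})$ for a linear update and $\phi_{l}(a)=-\Real h_{l}(a_{l})$ for a quadratic update.
\end{lem}

\begin{proof}
The matrix $A^{+}$ is the imaginary part, or minus the real part, of $M\tilde{H}M/d$. With $E$ from Lemma \ref{pop}, the bound $\|N\|\lesssim\lambda/\sqrt{n}$ and (\ref{small}) give
\[
|\tr(G_{k}E)|=|\tr((G_{k}-P_{k})E)|\lesssim d\eta\|N\|\lesssim d\lambda^{3}/R.
\]
The first claim now follows from Lemmas \ref{pop} and \ref{samp}. These lemmas also show that $A^{+}$ is within $O((\eta+\|N\|)/d)$ of the span of $P_{1},\ldots,P_{K}$. With (\ref{small}), this is the second claim.
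\end{proof}

Fix a target cluster $k$. For a state with $a_{k}>0$, define the scale-free quantities
\[
r_{\infty}=\max_{l\neq k}\frac{|a_{l}|}{a_{k}},\qquad r_{2}=\frac{(\sum_{l\neq k}a_{l}^{2})^{1/2}}{a_{k}},\qquad\omega=\frac{\sqrt{n}\|N\|}{a_{k}},
\]
with $r_\infty=r_2=0$ if $K=1$.

\begin{lem}\label{start}
For each fixed $r_{0}\in(0,1)$ there is a $C_{0}$ such that, with probability tending to one, every $k$ has a run that starts with $a_{k}>0$, $r_{\infty}\leq r_{0}$, and $\omega\leq R(\log n)^{3}$.
\end{lem}

\begin{proof}
Divide the initial state by $d$. Then $a=m^{-1/2}\sum g_{t}\xi_{t}$, where
\[
\xi_{t,l}=\bar{\chi}_{2t}\bar{\chi}_{2t-1}\big(V_{l}(x_{2t})-V_{l}(x_{2t-1})\big).
\]
For a unit $u\in\mathbb{R}^{K}$, the matrix $\sum u_{l}G_{l}/d$ has coefficient vector $\Gamma u$, and $|\Gamma u|\geq c$. Lemma \ref{quad}, the Paley--Zygmund inequality, and $\Pr(\bar{\chi}=0)=o(1)$ give $\Pr(|u'\xi_{t}|\geq c)\geq c$.

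Given the data, $a$ is thus centered Gaussian with a covariance $\Psi\succeq cI$, with probability tending to one. The variables $\xi_{t,l}^{2}$ have bounded moments of order $3/2$. The von Bahr--Esseen inequality therefore gives $\max_{l}\Psi_{ll}\leq C$, except with probability $O(K/\sqrt{m})$.

Take $s=C\sqrt{\log n}$ so that the cube $\mathcal{Q}=[-s,s]^{K}$ has Gaussian probability at least $1/2$. Let $v=(1+1/r_{0})s\,e_{k}$, where $e_k$ is the $k$th unit vector. Since $\mathcal{Q}$ is symmetric,
\[
\Pr(a\in v+\mathcal{Q})\geq e^{-v'\Psi^{-1}v/2}\Pr(a\in\mathcal{Q})\geq n^{-C_{1}}
\]
for an integer $C_{1}$ that depends on $r_{0}$. On this event, $a_{k}\geq s$ and $r_{\infty}\leq r_{0}$. With $C_{0}=C_{1}+1$, every $k$ has such a run, except with probability $Ke^{-n}$.

The matrix $\bar{\chi}|x|^{2}xx'$ has norm at most $25mn$, and its mean has norm $O(n)$. By the matrix Chernoff inequality, its batch average has norm $O(n(\log n)^{2})$, except with negligible probability. The Gaussian series inequality then gives $\|N\|\lesssim\sqrt{n}(\log n)^{2}/d$ for all runs, again except with negligible probability. This bounds $\omega$.
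\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
\emph{One update.} Fix $k$ and follow the run from Lemma \ref{start}, with $r_{0}$ to be chosen. For a rescaled state put $\Lambda=\lambda/a_{k}$. If $r_{\infty}\leq1$, Lemma \ref{quad} and (\ref{dec}) give
\begin{equation}\label{Lam}
\Lambda\lesssim1+r_{2}+\sqrt{n}/d+\omega.
\end{equation}
In a linear update we use $d\|N\|^{2}\lesssim\lambda^{2}/R$. Relative to $a_{k}$, the error in Lemma \ref{step} is then $O(\theta_{1})$ with $\theta_{1}=\lambda\Lambda/R$. If $\theta_{1}=o(1)$, then (\ref{hb}) and (\ref{gam}) give $a_{k}^{+}\asymp a_{k}$ and
\begin{equation}\label{lin}
r_{\infty}^{+}\leq C(r_{\infty}+\eta+\theta_{1}),\quad r_{2}^{+}\leq C(r_{2}+\eta+\sqrt{R}\,\theta_{1}),\quad\omega^{+}\leq C\lambda^{2}\Lambda.
\end{equation}
In a quadratic update we use $d\|N\|^{2}=a_{k}^{2}\omega^{2}/R$. Relative to $a_{k}^{2}$, the error is $O(\theta_{2})$ with $\theta_{2}=(\omega^{2}+\lambda\Lambda^{2})/R$. If $\theta_{2}=o(1)$, then $a_{k}^{+}\asymp a_{k}^{2}$ and
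\begin{equation}\label{qua}
r_{\infty}^{+}\leq C(r_{\infty}^{2}+\eta+\theta_{2}),\quad r_{2}^{+}\leq C(r_{\infty}r_{2}+\eta+\sqrt{R}\,\theta_{2}),\quad\omega^{+}\leq C\lambda\Lambda^{2}.
\end{equation}

\emph{One round.} Define $\rho_{0}=3\sqrt{R}$ and $\rho_{j+1}=\rho_{j}/4+1+\sqrt{n}/d$, so that $1\leq\rho_{j}\leq3\sqrt{R}$. We claim that after $j$ rounds,
\begin{equation}\label{inv}
a_{k}>0,\qquad r_{\infty}\leq r_{0},\qquad1+r_{2}+\sqrt{n}/d\leq\rho_{j},\qquad\omega\leq\rho_{j}^{2}(\log n)^{3}.
\end{equation}
Lemma \ref{start} gives the case $j=0$. Assume (\ref{inv}), and apply (\ref{Lam}) and (\ref{lin}) successively to the $J$ linear updates. Because $J$ is fixed, at each of them
\[
\Lambda\lesssim\rho_{j}+\omega\lesssim\rho_{j}^{2}(\log n)^{3},\qquad\theta_{1}=o(1),\qquad\sqrt{R}\,\theta_{1}=o(\rho_{j}),\qquad\omega^{+}\lesssim\lambda^{2}(\rho_{j}+\omega).
\]
Since $\lambda^{2J}\leq\lambda^{2}n^{-2}$, after these updates we have
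\begin{equation}\label{clean}
r_{\infty}\leq C_{*}r_{0}+o(1),\qquad r_{2}\leq C_{*}\rho_{j},\qquad\omega\lesssim\lambda^{2}\rho_{j},\qquad\Lambda\lesssim\rho_{j}.
\end{equation}
Here $C_{*}\geq1$ does not depend on $r_{0}$ or $j$, and $r_{0}<1/(2C_{*})$ keeps $r_{\infty}\leq1$ along the way.

It follows that $\theta_{2}\lesssim\lambda\rho_{j}^{2}/R$. By (\ref{qua}), the quadratic update gives
\[
r_{\infty}^{+}\leq CC_{*}^{2}r_{0}^{2}+o(1),\qquad r_{2}^{+}\leq(CC_{*}^{2}r_{0}+o(1))\rho_{j},\qquad\omega^{+}\lesssim\lambda\rho_{j}^{2}.
\]
All $o(1)$ terms are uniform in $j$ and $k$. Choosing $r_{0}\leq1/(8CC_{*}^{2})$ proves (\ref{inv}) for $j+1$. After $\lceil\log n\rceil$ rounds, $\rho_{j}\lesssim1+\sqrt{n}/d$.

\emph{Selection.} In every run, the input of the last update is rescaled and so has $\|N\|\lesssim n^{-1/2}$. By Lemmas \ref{pop} and \ref{samp}, every final matrix satisfies
\[
\Big\|B-\sum_{l\geq1}(\Imag b_{l})P_{l}\Big\|\lesssim\eta+n^{-1/2}=\lambda\gamma.
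\]
By the Weyl and Davis--Kahan inequalities, each candidate is within $O(\lambda)$ of $\sum_{l\in\mathcal{I}}P_{l}$ for a nonempty $\mathcal{I}\subseteq\{1,\ldots,K\}$. In particular, the two projections have the same rank.

In the run that targets $k$, the input of the last update satisfies (\ref{clean}). By (\ref{small}),
\[
a_{k}\gtrsim\lambda/(1+\sqrt{n}/d)\gtrsim\gamma/\lambda,\qquad d\|N\|^{2}=o(a_{k}).
\]
If $r_{0}$ is small enough, Lemma \ref{pop} gives $\Imag b_{k}\gtrsim\gamma/\lambda$ and $|\Imag b_{l}|\leq\Imag b_{k}/2$ for $l\neq k$. This run therefore supplies a candidate with $\mathcal{I}=\{k\}$.

The product of two candidates has norm $o(1)$ if their index sets are disjoint, and $1-o(1)$ otherwise. Each singleton is examined before any larger set that contains it. Step 3 thus keeps exactly one candidate per cluster. Hence $\hat{K}=K$, $\hat{n}_{k}=n_{k}$, and $\|\Pi_{k}-P_{k}\|\lesssim\lambda$.

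\emph{Refinement.} Suppose $\|\Pi_{k}-P_{k}\|\leq\Delta$, where $\eta\leq\Delta\lesssim\lambda$, and let $s=1/\log n$. The state $A=sM^{1/2}\Pi_{k}M^{1/2}/n_{k}$ differs from $sP_{k}/n_{k}$ by a matrix of rank at most $2n_{k}$ and norm $O(s\Delta/d)$. Hence
\[
\|N\|\lesssim s\Delta/d,\qquad|a_{k}-s|+\sum_{l\neq k}|a_{l}|\lesssim s\Delta,\qquad\sigma(A)\lesssim s.
\]
By Lemmas \ref{pop} and \ref{samp}, $\Imag\hat{H}$ is within $O(\eta+s\Delta/d)$ of $\sum(\Imag b_{l})P_{l}$. Here $\Imag b_{k}\asymp s$ and the other coefficients are $o(s)$. The Davis--Kahan inequality bounds the new error by $C(\eta\log n+\Delta/d)$.

Since $d\geq n^{\varepsilon}$ and $T\leq n^{1/\varepsilon}$, the error after $\lceil\log n\rceil$ repetitions is $O(\eta\log n)$. As $\hat{\Omega}_{k}=M^{-1/2}\Pi_{k}M^{-1/2}$, the loss is $O(\sqrt{n/T}(\log n)^{7/2})$.

Finally, (\ref{varf}) shows that $(w'\Pi_{k}w/n_{k}-1)^{2}$ has conditional mean $1/(\nu_{k}-4)+O(\eta\log n+1/d)$. It has a bounded moment of order $3/2$. By the von Bahr--Esseen inequality, all $K$ batch averages are within $\lambda$ of their means, except with probability $O(Km^{-1/2}\lambda^{-3/2})=o(1)$. This gives the bound on $\hat{\nu}_{k}$. The operation count is immediate from the description. \hfill$\square$

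\subsection{Unrestricted Estimators}

\noindent\textbf{Proof of Theorem \ref{info}.}
(i) Take a $1/2$-separated set of $e^{cn}$ unit vectors $u$ in the span of $e_{d+1},\ldots,e_{n}$. For $s\leq1/2$, put
\[
p_{u}=\sqrt{1-s^{2}}\,e_{d}+su,\qquad P_{u}=\sum_{j<d}e_{j}e_{j}'+p_{u}p_{u}'.
\]
Then $\|P_{u}-P_{v}\|\asymp s$ for $u\neq v$. Revealing $\tau$ can only increase the Kullback--Leibler divergence. For one observation the divergence is therefore at most
\[
\tfrac12\E(\tau+\tau^{-1}-2)\,(d-\tr P_{u}P_{v})=\frac{1-(p_{u}'p_{v})^{2}}{\nu-2}\lesssim s^{2}.
\]
Fano's inequality gives the claim when $s$ is a small multiple of $\min\{1,\sqrt{n/T}\}$.

(ii) For unit $u$ we have $\E\cos(u'Y)=\psi(u'Pu)$, where $\psi(s)=e^{-1/2}\E e^{-(\tau-1)s/2}$. This function is strictly convex with $\psi'(0)=0$. On $[0,1]$ it therefore has a uniformly continuous inverse. Symmetrization and contraction give
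\[
\E\sup_{|u|=1}\Big|T^{-1}\sum_{t}\cos(u'Y_{t})-\psi(u'Pu)\Big|\lesssim\sqrt{n/T}.
\]
Let $\hat{P}$ minimize this supremum over projections of rank $d$. Then $\sup_{u}|\psi(u'\hat{P}u)-\psi(u'Pu)|\to0$ in probability, and hence $\|\hat{P}-P\|\to0$. \hfill$\square$

\subsection{Low-Degree Polynomials}

Notation in this subsection is independent of that in Section A.1. We write $\kappa$ for a joint cumulant and use two known results.

\emph{Cumulant bound} (Schramm and Wein, 2022, Theorem 2.2). Let $\mathbf{Y}=\mathbf{X}+\varsigma\mathbf{Z}$, where $\mathbf{Z}$ is standard Gaussian and independent of $(\xi,\mathbf{X})$, and all moments are finite. Every polynomial $f$ of degree at most $D$ satisfies
\begin{equation}\label{SW}
\E(f(\mathbf{Y})-\xi)^{2}\geq\var\xi-\sum_{\ell=1}^{D}\frac{\varsigma^{-2\ell}}{\ell!}\sum_{i_{1},\ldots,i_{\ell}}\kappa(\xi,\mathbf{X}_{i_{1}},\ldots,\mathbf{X}_{i_{\ell}})^{2}.
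\end{equation}
Cumulants add over independent vectors, so $\mathbf{X}$ may be replaced by $\mathbf{Y}$ on the right.

\emph{Tree formula} (Brydges and Kennedy, 1987; Abdesselam and Rivasseau, 1995). For a standard Gaussian vector $G$ and polynomials $F_{0},\ldots,F_{r}$,
\begin{equation}\label{tree}
\kappa(F_{0}(G),\ldots,F_{r}(G))=\sum_{\mathcal{T}}\int_{[0,1]^{\mathcal{T}}}\E\Big[\prod_{\{b,b'\}\in\mathcal{T}}(\nabla_{b}\cdot\nabla_{b'})\prod_{b=0}^{r}F_{b}(G_{b})\Big]\mathrm{d}u.
\end{equation}
The sum is over trees on $\{0,\ldots,r\}$, and $\nabla_b$ acts on $G_b$. The $G_{b}$ are jointly Gaussian and each is standard. The cross-covariance of $G_{b}$ and $G_{b'}$ is the identity times the smallest $u_{e}$ on the path from $b$ to $b'$. By H\"older's inequality and the density of polynomials, (\ref{tree}) extends to the Gaussian Sobolev space $W^{r,r+1}$.

The next lemma gains a factor $d^{-2}$ for each additional argument of a cumulant. This gain produces the threshold $n^{2}/d^{2}$.

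\begin{lem}\label{cum}
Let $P$ be uniform over projections of rank $d\leq\sqrt{n}$. Let $Q_{0},\ldots,Q_{r}$ be fixed projections of rank $d$, with $r\geq1$. Let $f_{b}(P)$ be a product of traces $\tr((PQ_{b})^{l})$ whose positive exponents sum to $j_{b}\geq1$. If $j=\sum_{b}j_{b}\leq n^{1/10}$, then
\[
|\kappa(f_{0}(P),\ldots,f_{r}(P))|\leq(Cj)^{4j}\,(d^{2}/n)^{j}\,d^{-2r}.
\]
\end{lem}

\begin{proof}
Write $P=P(G)=G(G'G)^{-1}G'$, where $G$ is a standard Gaussian $n\times d$ matrix, and put $F_{b}=f_{b}\circ P$. Extend these functions holomorphically, with the prime denoting the transpose. Let $s(G)$ be the smallest singular value of $G$, and let $U=G(G'G)^{-1/2}$.

If a complex matrix $\Delta$ has $\|\Delta\|_{F}\leq s(G)d/(10\sqrt{n})$, then $P(G+\Delta)=P(U+E)$ with $\|E\|_{F}\leq d/(10\sqrt{n})\leq1/10$. In particular, $\|((U+E)'(U+E))^{-1}\|\leq2$. Writing $Q_{b}=VV'$ with $V'V=I_{d}$, we get
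\[
\|V'P(G+\Delta)V\|_{*}\leq2\|V'(U+E)\|_{F}^{2}\leq4\big(\tr(P(G)Q_{b})+d^{2}/n\big).
\]
The $j_{b}$th power of the right side bounds $|F_{b}(G+\Delta)|$. By Cauchy's estimate on a polydisc, the derivative of order $l$, as a multilinear form on directions of unit Frobenius norm, satisfies
\begin{equation}\label{der}
\|\nabla^{l}F_{b}(G)\|\leq\left(\frac{10l}{d}\cdot\frac{\sqrt{n}}{s(G)}\right)^{l}\Big[4\big(\tr(P(G)Q_{b})+d^{2}/n\big)\Big]^{j_{b}}.
\end{equation}

Let $1\leq p\leq\sqrt{n}$. The trace $\tr(PQ_{b})$ is a sum of $d^{2}$ squared coordinates of uniform unit vectors, so $\|\tr(PQ_{b})\|_{p}\leq Cpd^{2}/n$. Next, $\Pr(s(G)<\sqrt{n}/2)\leq e^{-cn}$. Also $n/s(G)^{2}\leq n\tr(G'G)^{-1}$, which is a sum of $d$ variables distributed as $n/\chi_{n-d+1}^{2}$. By Cauchy--Schwarz,
\[
\E(\sqrt{n}/s(G))^{p}\leq2^{p}+(Cd)^{p/2}e^{-cn/2}\leq C^{p}.
\]
The functions $F_{b}$ are smooth outside the rank-deficient matrices, which form a set of codimension at least two. Together with (\ref{der}) and these moment bounds, this gives $F_{b}\in W^{r,r+1}$. So (\ref{tree}) applies.

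A contraction of tensors along a tree is at most the product of their multilinear norms, as is seen by removing one leaf at a time. The vertex degrees of a tree are at most $r$ and sum to $2r$. By (\ref{der}) and H\"older's inequality with $p=2r+j$, each tree contributes at most $(Cr/d)^{2r}(Cjd^{2}/n)^{j}$. There are $(r+1)^{r-1}$ trees, and $r+1\leq j$.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{low}.}
\emph{Conditioning.} Set $\delta=\varepsilon/5$, $\Theta=n^{1/2-\delta}/d$, and $\varsigma=1/\log n$. Let
\[
\mathcal{H}=\{\tau:\tau\geq\varsigma^{2},\ |\tau-1|\leq\Theta\}.
\]
Let $\mathcal{S}$ record the dates and values of all $\tau_{t}\notin\mathcal{H}$. Given $\mathcal{S}$, the $\tau_{t}$ are independent and bounded, and $P$ is still uniform and independent of them. Let $\kappa_{j,t}$ be the $j$th conditional cumulant of $\tau_{t}-1$, and put $W_{j}=\sum_{t}\kappa_{j,t}^{2}$.

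The probability $\Pr(\tau<\varsigma^{2})$ is at most $\exp(-c(\log n)^{2})$. Since $\nu>8$, we have $\E(\tau-1)^{2}1\{|\tau-1|>\Theta\}\lesssim\Theta^{-2}$. Furthermore,
\[
|\E[\tau-1\mid\tau\in\mathcal{H}]|\lesssim\Theta^{-1},\qquad\E[|\tau-1|^{j}\mid\tau\in\mathcal{H}]\leq C\Theta^{j-2}\quad(j\geq2).
\]
These two bounds are immediate if $\Theta<1$. Otherwise they follow from $\Pr(\mathcal{H})\geq c$, $\E\tau=1$, and $\E\tau^{2}<\infty$.

Consequently $\E W_{1}\lesssim T/\Theta^{2}\leq n^{1-3\delta}$. The moment-cumulant formula gives $W_{j}\leq T(Cj)^{2j}\Theta^{2j-4}$ for $j\geq2$. With probability $1-o(1)$, the record $\mathcal{S}$ is such that all $\tau_{t}\geq\varsigma^{2}$ and $W_{1}\leq n^{1-2\delta}$. Condition on such a record. Since $Td^{2}/n^{2}\leq n^{-5\delta}$ and $\Theta^{2}d^{2}/n=n^{-2\delta}$,
\begin{equation}\label{Wj}
W_{j}\,(d^{2}/n)^{j}\,d^{-2}\leq(Cj)^{2j}n^{-2\delta j}\qquad\text{for all }j\geq1.
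\end{equation}
Given $P$ and the $\tau_{t}$, the stacked data $\mathbf{Y}\in\mathbb{R}^{nT}$ are Gaussian with covariance at least $\varsigma^{2}I$. Hence (\ref{SW}) applies to each entry of $P$.

\emph{Cumulants.} Let $\mathbf{K}_{\ell}$ be the tensor of joint cumulants of one entry of $P$ and $\ell$ entries of $\mathbf{Y}$. Given $P$, the cumulant generating function of $\mathbf{Y}$ near zero is
\[
\sum_{t}\Big[\tfrac12|z_{t}|^{2}+\sum_{j\geq1}\frac{\kappa_{j,t}}{j!}\big(\tfrac12z_{t}'Pz_{t}\big)^{j}\Big].
\]
Odd conditional cumulants vanish. Apart from a constant when $j=1$, the conditional cumulant tensor of order $2j$ is a tensor $\mathbf{C}_{j}(P)$ that is block diagonal in $t$. Its $t$th block is $\kappa_{j,t}$ times the sum of $P^{\otimes j}$ over the $(2j-1)!!$ pairings of its indices. Therefore $\langle\mathbf{C}_{j}(P),\mathbf{C}_{j}(Q)\rangle$ is $W_{j}$ times a sum of at most $(2j)^{2j}$ products of traces $\tr((PQ)^{l})$. In each product the exponents sum to $j$.

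By the law of total cumulance (Brillinger, 1969), $\mathbf{K}_{\ell}$ is a sum over the at most $\ell^{\ell}$ partitions of the $\ell$ data indices into blocks of even sizes $2j_{1},\ldots,2j_{r}$. The entry of $P$ stays in a block of its own, because it is constant given $P$. Up to a permutation of indices, each term is
\[
\mathbf{A}=\kappa\big(P,\mathbf{C}_{j_{1}}(P),\ldots,\mathbf{C}_{j_{r}}(P)\big).
\]
In $\|\mathbf{A}\|_{F}^{2}=\langle\mathbf{A},\mathbf{A}\rangle$, expand the second factor by the moment-cumulant formula. This writes it as a combination of expectations of tensors $Q_{0}\otimes\mathbf{C}_{j_{1}}(Q_{1})\otimes\cdots\otimes\mathbf{C}_{j_{r}}(Q_{r})$, where the $Q_b$ are equal or independent copies of $P$. The absolute coefficients sum to at most $(r+1)^{r+1}$. By multilinearity,
\[
\|\mathbf{A}\|_{F}^{2}\leq(r+1)^{r+1}\sup_{Q_{0},\ldots,Q_{r}}\Big|\kappa\Big(\tr(PQ_{0}),\big(\langle\mathbf{C}_{j_{b}}(P),\mathbf{C}_{j_{b}}(Q_{b})\rangle\big)_{b=1}^{r}\Big)\Big|.
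\]
For $\ell\leq n^{1/10}$, Lemma \ref{cum} with $j_{0}=1$ and (\ref{Wj}) give
\[
\|\mathbf{A}\|_{F}^{2}\leq(C\ell)^{C\ell}\,\frac{d^{2}}{n}\prod_{b=1}^{r}\Big[W_{j_{b}}(d^{2}/n)^{j_{b}}d^{-2}\Big]\leq(C\ell)^{C\ell}n^{-\delta\ell}.
\]
After enlarging $C$, the same bound holds for $\|\mathbf{K}_{\ell}\|_{F}^{2}$.

\emph{Conclusion.} If $D\leq n^{c}$ with $c$ small enough, then
\[
\sum_{\ell=1}^{D}\varsigma^{-2\ell}\|\mathbf{K}_{\ell}\|_{F}^{2}\leq\sum_{\ell\geq1}\big[(CD)^{C}(\log n)^{2}n^{-\delta}\big]^{\ell}=o(1).
\]
The variances of the entries of $P$ sum to $d-d^{2}/n$. Summing (\ref{SW}) over these entries gives
\[
\E\big[\|F-P\|_{F}^{2}\mid\mathcal{S}\big]\geq d-d^{2}/n-o(1),
\]
whatever the dependence of the coefficients on $\mathcal{S}$. The records considered have probability $1-o(1)$, which completes the proof. \hfill$\square$

\end{document}
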